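# A Parikh Theorem for Rational Stochastic Tree Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sizes, and more generally which vectors of symbol counts, have positive probability under a rational stochastic tree language. Such a language may need negative weights, so its support need not be regular and Parikh's theorem does not apply. We give three results. First, every vector of $d$ counts that occurs in the support occurs on a tree obtained from one of bounded size by iterating at most $d$ contexts. Second, the sets of counts of tree languages are exactly those of rational stochastic string languages, at an optimal exponential cost in dimension. In particular, the possible sizes form an eventually periodic set, and computing this set for series of dimension $n$ is equivalent to the Skolem problem of order $n$. Third, deciding whether an existential Presburger condition on the counts has positive probability is NP-complete, as it is without negative weights.

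## 1 Introduction

This paper concerns the supports of the models used in probabilistic grammatical inference on trees. A *rational stochastic tree language* is a probability distribution on trees computed by a multiplicity tree automaton, whose weights may have either sign. Denis and Habrard [1] gave an inference algorithm for this class, based on a canonical representation of the rational tree series of [2]. They observed that strings are special trees, so that every pathology known for strings also occurs for trees. We ask the converse question for the simplest statistics of a sample. Can branching, combined with cancellation, produce a set of sizes or of symbol counts that no string language produces?

The answer is well understood for probabilistic tree automata. Their supports are regular, so their sets of counts are semilinear [3]. These sets have a normal form with linearly independent periods [4], and they are the sets of counts of string automata of exponential size [5]. Existential Presburger conditions on them can be tested in NP [6]. All these results rest on rearranging an accepting run. With negative weights, a run no longer certifies that a tree is in the support, and moving one factor can turn a positive probability into zero.

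Less is known for signed weights. The *law* of the size cannot in general be reproduced on strings, because its generating function is algebraic and need not be rational [2,7]. As far as we know, the Skolem–Mahler–Lech theorem has been extended to such functions only up to a set of density zero or under further hypotheses [8,9]. The closest earlier work is on strings. Restivo and Reutenauer [10,11] studied supports by means of polynomial identities and Shirshov's theorem. Their approach shows that a support has the same counts as its intersection with some language $w_1^*\cdots w_h^*$. On the algorithmic side, closure properties of holonomic series, used as in [12], make counting conditions decidable but do not give an NP bound. With no counting condition, emptiness of the support is equivalent to polynomial identity testing [13].

Our first result is a normal form (Theorem 1). Any vector of $d$ counts attained in the support is attained by iterating at most $d$ contexts inside a tree of bounded size. For a fixed alphabet and dimension $n$, the bound is $2^{O(n)}$. For sizes, one context suffices.

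Our second result answers the question above. Trees and strings give the same sets of counts, and we describe these sets exactly (Theorem 2). A Skolem–Mahler–Lech theorem for trees follows, together with a reduction to the Skolem problem that preserves the dimension (Theorem 3).

Our third result is that counting conditions can still be tested in NP (Theorem 4). Consequently, it is coNP-complete to decide whether two automata agree on all trees that satisfy such a condition. To our knowledge, this last upper bound is new even for two probabilistic automata on strings.

The proofs borrow three ideas. As in the canonical basis of [1], we order objects and discard those that depend linearly on smaller ones. We use an alternating identity to concentrate a tree on a few branches, a technique from the theory of Capelli identities [14,15]. Finally, we adapt to tensor products the pigeonhole argument of Eisenbrand and Shmonin [16] for integer cones. This replaces Shirshov's theorem and gives the quantitative bounds.

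Section 2 fixes the notation. The normal form is proved in Section 3. Section 4 describes the sets of counts, and Section 5 treats the decision problem. We close with a discussion in Section 6.

## 2 Preliminaries

### 2.1 Rational Tree Series and Their Supports

Let $\mathcal F$ be a finite ranked alphabet, and let $p\ge2$ be an integer that bounds all its arities. We write $T(\mathcal F)$ for the set of trees. A *context* is a tree with exactly one occurrence of an extra constant $\$$. Substituting a tree or context $x$ for $\$$ in $c$ gives $c[x]$. We set $c^0=\$$ and $c^{m+1}=c[c^m]$. A context is *elementary* if $\$$ is a child of its root. The *size* $|x|$ is the number of occurrences of symbols of $\mathcal F$ in $x$. Two occurrences of subtrees are *disjoint* if neither contains the other.

A *linear representation* $(V,\mu,\lambda)$ of dimension $n\geq 1$ consists of a real vector space $V$ of dimension $n$, a multilinear map $\mu(f):V^j\to V$ for each symbol $f$ of arity $j$, and a linear form $\lambda$ on $V$. We put
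$$\mu(f(t_1,\dots,t_j))=\mu(f)(\mu(t_1),\dots,\mu(t_j)).$$
The representation computes the *rational series* $r(t)=\lambda(\mu(t))$, whose *support* is $\operatorname{supp}(r)=\{t: r(t)\ne0\}$. A *multiplicity automaton* is a representation written in a basis, as a list of weighted rules.

Each context $c$ defines $\mu(c)\in\operatorname{End}(V)$ such that $\mu(c[x])=\mu(c)\mu(x)$. We shall use the following fact throughout. If non-overlapping subtrees and contexts of a tree are replaced by others, the value of $r$ is a multilinear function of the images under $\mu$ of the replacements.

Rational series are closed under sums and pointwise products, and the dimensions respectively add and multiply. A *rational stochastic tree language* is a non-negative rational series of sum $1$. Let $r\ne0$ be rational and non-negative. Both $r(t)$ and the number of trees grow at most exponentially with the size. Hence, for small $\theta>0$, a multiple of $\theta^{|t|}r(t)$ is a rational stochastic language with the same dimension and support. We call it a *normalization* of $r$. Strings are viewed as trees over unary symbols and one constant.

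*Example 1.* Let $\mathcal F=\{a,f(\cdot,\cdot)\}$, $r(a)=0$ and $r(f(t_1,t_2))=(|t_1|-|t_2|)^2$. The map $\mu(t)=(1,|t|,|t|^2,r(t))$ defines a representation of dimension $4$. The support is not regular, so no probabilistic automaton computes a normalization of $r$. Let $u=f(a,\$)$ and $j\ge1$. The tree $f(u^{2j}[a],a)$ is in the support, but its rearrangement $f(u^j[a],u^j[a])$ is not.

### 2.2 Counts and Schemes

A *count* is a map $\psi:\mathcal F\to\{0,1\}^d$ with $d\geq1$, extended to trees and contexts by summing over the nodes. The size and the number of leaves are counts with $d=1$. The *Parikh vector* $\Psi$, which records the number of occurrences of each symbol, is a count with $d=|\mathcal F|$.

**Definition 1.** *A* scheme *$\sigma$ consists of contexts $u_1,\dots,u_h\neq\$$, called its* loops*, and of a tree over $\mathcal F\cup\{\#_1,\dots,\#_h\}$ in which each new unary symbol $\#_i$ occurs once. For $m\in\mathbb N^h$, the* instance *$\sigma(m)$ is obtained by replacing each $\#_i$ with $u_i^{m_i}$. The size of $\sigma$ is $|\sigma(0)|+\sum_i|u_i|$. The scheme is* independent *if $\psi(u_1),\dots,\psi(u_h)$ are linearly independent.*

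We allow $h=0$. There are finitely many schemes of each size, and
$$\psi(\sigma(m))=\psi(\sigma(0))+\sum_i m_i\psi(u_i).$$
An independent scheme has at most $d$ loops, and at most one instance of each count.

### 2.3 Linear Recurrence Sequences

A subset of $\mathbb N$ is *eventually periodic* if it is the union of a finite set and finitely many arithmetic progressions. These sets form a Boolean algebra. The Skolem–Mahler–Lech theorem states that the zero set of a real linear recurrence sequence is eventually periodic [17].

The *Skolem problem of order $n$* asks whether a given recurrence sequence over $\mathbb Q$ of order at most $n$ has a zero. It is decidable for $n\le4$ [18,19]. An oracle for this problem suffices to compute the whole zero set. Indeed, the sequence can be effectively split along residue classes into sequences of order at most $n$, each of which is identically zero or has finitely many zeros [20]. In the second case, we query successive tails until no zero remains.

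## 3 A Normal Form for the Trees of a Support

In this section we fix a count $\psi$ and a representation $(V,\mu,\lambda)$ of dimension $n$ of a series $r$. We set
$$\ell=2n^2,\qquad U=\ell p^{n+1},\qquad H=dU,\qquad k=3d\lceil\log_2H\rceil,\qquad B=H^{2d+4}.$$
Since $H\ge8n^2$, we have $kU\le3H^2<H^3-1$, and therefore
$$(kU+1)^d<2^k.\tag{1}$$
We transform a tree of the support in three steps, each of which preserves its count.

### 3.1 Bounding the Number of Branches

**Lemma 1.** *For every $t\in\operatorname{supp}(r)$ there is $t'\in\operatorname{supp}(r)$ with $\Psi(t')=\Psi(t)$ that has at most $n$ pairwise disjoint subtrees of size at least $p^n$.*

*Proof.* The *profile* of a tree is the list of the sizes of its subtrees, in preorder. Among the finitely many trees of the support with Parikh vector $\Psi(t)$, choose $t'$ with the lexicographically greatest profile.

We claim that $t'$ has no $n+1$ disjoint subtrees $x_0,\dots,x_n$, listed from left to right, with $|x_0|<\dots<|x_n|$. Otherwise, write $t'=c[x_0,\dots,x_n]$, where $c$ is a tree with $n+1$ variables. An alternating form in $n+1$ vectors of $V$ is zero, so
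$$\sum_{\pi}\operatorname{sgn}(\pi)\,r(c[x_{\pi(0)},\dots,x_{\pi(n)}])=0.$$
Hence $t''=c[x_{\pi(0)},\dots,x_{\pi(n)}]$ is in the support for some permutation $\pi\ne\mathrm{id}$. It has the same Parikh vector as $t'$.

Put $\delta_i=|x_{\pi(i)}|-|x_i|$. Since the sizes increase, every sum $\delta_0+\dots+\delta_j$ is non-negative, and $\delta_i=0$ only if $\pi(i)=i$. Let $v$ be the first node of $c$ in preorder, variables included, at which the subtrees of $t'$ and $t''$ have different sizes. Every variable that precedes $v$ receives the same tree in $t'$ and $t''$. The profiles therefore agree before $v$.

The variables at or below $v$ form an interval $[i,j]$, and $\delta_0=\dots=\delta_{i-1}=0$. The change of size at $v$ is thus $\delta_0+\dots+\delta_j$. It is non-negative and non-zero, so $t''$ has a greater profile. This contradiction proves the claim.

Now let $s_{-1}=0$ and $s_i=1+ps_{i-1}$, so that $s_{n-1}<p^n$. A tree of size greater than $s_{i-1}$ has a subtree whose size lies in $(s_{i-1},s_i]$: take a minimal subtree of size greater than $s_{i-1}$. Suppose that $t'$ had disjoint subtrees $y_0,\dots,y_n$ of size at least $p^n$, listed from left to right. Choosing in each $y_i$ a subtree with size in $(s_{i-1},s_i]$ would contradict the claim. □

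### 3.2 Making the Branches Periodic

The next lemma lets us replace several factors at once. Their individual counts may change, but the total does not. It is important that the tuple $x$ is chosen before the form $\Lambda$.

**Lemma 2.** *Let $E$ be a vector space of dimension at most $n^2$. Let $X_1,\dots,X_j$ be totally ordered sets of $2n^2$ elements each. Suppose that each element $z$ has an image $\mu(z)\in E$ and a count $\psi(z)\in\mathbb N^d$, and that $\sum_i\psi(x_i)$ takes fewer than $2^j$ values on $X=X_1\times\dots\times X_j$.*

*Then some $x\in X$ has the following property. For every multilinear form $\Lambda$ with $\Lambda(\mu(x_1),\dots,\mu(x_j))\ne0$, there is a lexicographically smaller $y\in X$ such that*
$$\sum_i\psi(y_i)=\sum_i\psi(x_i)\quad\text{and}\quad\Lambda(\mu(y_1),\dots,\mu(y_j))\neq0.$$

*Proof.* There are $2^jn^{2j}$ tuples, so more than $n^{2j}$ of them have the same total count. Their tensors $\mu(x_1)\otimes\dots\otimes\mu(x_j)$ satisfy a non-trivial linear relation in $E^{\otimes j}$. Let $x$ be the greatest tuple with a non-zero coefficient. Its tensor is a linear combination of tensors of smaller tuples with the same total count. Apply $\Lambda$ to this identity. □

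We also need a finite form of the Morse–Hedlund theorem [21], which we prove for completeness.

**Lemma 3.** *Let $w$ be a word of length at least $2\ell$ with at most $\ell$ distinct factors of length $\ell$. Then $w=xu^my$, where $u$ is non-empty, $m\ge1$, $xu$ has length at most $\ell$, and $y$ has length less than $2\ell$.*

*Proof.* Let $w=w_1\cdots w_L$ and $M=L-\ell+1>\ell$. For $0\le j\le\ell$, let $c_j$ be the number of distinct factors of length $j$ that start at a position $i\le M$. We have $1=c_0\le\dots\le c_\ell\le\ell$, so $c_j=c_{j+1}$ for some $j<\ell$.

Let $g_i$ be the factor of length $j$ at position $i$. For $i\le M$, it determines the factor of length $j+1$ at that position, and hence both $w_i$ and $g_{i+1}$. There are $a<b\le\ell+1$ with $g_a=g_b$. It follows that $w_a\cdots w_M$ has period $b-a$. Take $x=w_1\cdots w_{a-1}$ and $u=w_a\cdots w_{b-1}$. After the last complete period there remain a proper prefix of $u$ and the last $\ell-1$ letters of $w$. □

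Let $\Gamma$ be the finite set of elementary contexts of size at most $p^{n+1}$, with a fixed total order. We identify a word $\gamma_1\cdots\gamma_L\in\Gamma^*$ with the context $\gamma_1[\cdots[\gamma_L]\cdots]$. Call a word $x$ *canonical* if $\mu(x)$ is not a linear combination of the images of lexicographically smaller words with the same length and count. There are at most $n^2$ canonical words of each length and count.

Let $\mathcal U$ be the set of non-empty canonical words of length at most $\ell$. Its elements have size at most $U$, and
$$|\mathcal U|\le \ell n^2(U+1)^d\le B.\tag{2}$$

**Lemma 4.** *Let $\varphi$ be a linear form on $\operatorname{End}(V)$, and let $w\in\Gamma^*$ satisfy $\varphi(\mu(w))\ne0$. There is $w'\in\Gamma^*$ with $\psi(w')=\psi(w)$ and $\varphi(\mu(w'))\ne0$ that is a product of at most $k$ pieces. Each piece either has length less than $2\ell$, or has the form $xu^my$ with $u\in\mathcal U$ and $xuy$ of length at most $3\ell$.*

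*Proof.* Let $w'$ be the lexicographically least word with the length and count of $w$ such that $\varphi(\mu(w'))\ne0$. By linearity, all its factors are canonical.

Repeatedly remove from $w'$ the shortest prefix that has exactly $\ell$ distinct factors of length $\ell$. Stop when the remainder has fewer than $\ell$ such factors.

Suppose that $k$ prefixes can be removed, and let $X_i$ be the set of factors of length $\ell$ of the $i$-th one. The total count of a tuple lies in $\{0,\dots,kU\}^d$. By (1), Lemma 2 applies and gives a tuple $x$. Choose an occurrence of $x_i$ in the $i$-th prefix, and write
$$w'=z_0x_1z_1\cdots x_kz_k.$$
The quantity $\varphi(\mu(z_0y_1z_1\cdots y_kz_k))$ is multilinear in the $\mu(y_i)$. It is therefore non-zero for a smaller tuple $y$ with the same total count. All the $x_i$ and $y_i$ have length $\ell$, so this contradicts the choice of $w'$.

Thus $w'$ is a product of at most $k$ words, each with at most $\ell$ distinct factors of length $\ell$. Apply Lemma 3 to those of length at least $2\ell$. Each resulting $u$ is a factor of $w'$, and so belongs to $\mathcal U$. □

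**Proposition 1.** *For every $t\in\operatorname{supp}(r)$ there is a scheme of size at most $3H^3$, with at most $2nk$ loops, all in $\mathcal U$, that has an instance of count $\psi(t)$ in $\operatorname{supp}(r)$.*

*Proof.* Take $t'$ from Lemma 1. Call a node *large* if its subtree has size at least $p^n$. If there is no large node, $t'$ itself is a suitable scheme with no loops.

Otherwise, the large nodes form a tree with at most $n$ leaves. Call a large node *special* if its number of large children differs from one. There are fewer than $2n$ special nodes. The other large nodes form fewer than $2n$ paths, each lying immediately above a special node. A large node, together with the subtrees at its children that are not large, has size at most $p^{n+1}$. In particular, each path is a word over $\Gamma$.

We treat these words one after another. To treat $w$, write the current tree as $c[w[t_0]]$ and apply Lemma 4 with $\varphi(M)=\lambda(\mu(c)M\mu(t_0))$. The new tree is in the support and has the same count. The other words are unchanged.

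At the end, replace each power $u^m$ by a loop. There are at most $2nk$ loops. The size of the scheme is at most
$$2n(1+3\ell k)p^{n+1}\le7nkU\le21nH^2\le3H^3.\qquad □$$

### 3.3 Removing Dependent Loops

**Lemma 5.** *Let $\sigma$ be a scheme with $h$ loops. Let $a\in\mathbb Z^h$ have at most $s$ non-zero coordinates, and put $R=n^s$. Suppose that $r(\sigma(m))\ne0$ and that $m_i\ge n+R|a_i|$ whenever $a_i\ne0$. Then $r(\sigma(m-ja))\ne0$ for some $j\in\{1,\dots,R\}$.*

*Proof.* We may assume $a\neq0$. Let $M_i=\mu(u_i)$, and let $I_i$ be the span of the powers $M_i^g$ with $g\ge n$. By the Cayley–Hamilton theorem, $\dim I_i\le n$ and $M_i^nq(M_i)=0$ for some polynomial $q$ with $q(0)\ne0$. Hence multiplication by $M_i$ is a surjective, and thus invertible, operator $L_i$ on $I_i$.

Taking tensor products over the indices with $a_i\ne0$, set
$$\Theta=\bigotimes_iL_i^{-a_i},\qquad z_j=\bigotimes_iM_i^{m_i-ja_i}\quad(0\le j\le R).$$
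All the exponents in $z_j$ are at least $n$, so $z_j=\Theta^jz_0$. The operator $\Theta$ is invertible and acts on a space of dimension at most $R$. By the Cayley–Hamilton theorem again, $z_0$ is a linear combination of $z_1,\dots,z_R$. Finally, $r(\sigma(m-ja))$ is the value at $z_j$ of a linear form that does not depend on $j$. □

We can now state the normal form.

**Theorem 1.** *Let $r$ be a rational tree series with a representation of dimension $n$, let $\psi$ be a count with $d$ coordinates, and let $B=(2dn^2p^{n+1})^{2d+4}$. For every $t\in\operatorname{supp}(r)$ there is an independent scheme of size at most $B$, with loops in $\mathcal U$, that has an instance of count $\psi(t)$ in $\operatorname{supp}(r)$.*

*Proof.* Take $\sigma$ from Proposition 1. Let $m$ be the lexicographically least vector such that $r(\sigma(m))\ne0$ and $\psi(\sigma(m))=\psi(t)$. Put $T=n+n^{d+1}H^d$. We claim that the vectors $\psi(u_i)$ with $m_i\ge T$ are linearly independent.

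If not, choose a minimal dependent subfamily. It has at most $d+1$ members, whose entries are at most $U$. Cramer's rule gives a non-zero integer vector $a$, supported on this subfamily, with
$$\sum_ia_i\psi(u_i)=0\quad\text{and}\quad|a_i|\le d!\,U^d\le H^d.$$
We may assume that the first non-zero coordinate of $a$ is positive. Lemma 5, with $s=d+1$, gives $j\ge1$ such that $r(\sigma(m-ja))\ne0$. The count is unchanged and $m-ja$ is lexicographically smaller than $m$, a contradiction.

For each $i$ with $m_i<T$, replace $\#_i$ by the fixed context $u_i^{m_i}$. The resulting scheme is independent. Since $n\le H/8$, its size is at most
$$3H^3(1+T)\le9n^{d+1}H^{d+3}\le B.\qquad □$$

The theorem gives a spanning set for each count, which does not depend on the series. It applies in particular to the canonical representation of [1].

**Corollary 1.** *For $v\in\mathbb N^d$, let $T_v$ be the set of trees of count $v$ that are instances of independent schemes of size at most $B$. The cardinality of $T_v$ is bounded independently of $v$. In every representation of dimension $n$, the sets $\mu(T_v)$ and $\{\mu(t):\psi(t)=v\}$ have the same span.*

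*Proof.* Each scheme contributes at most one tree. By Theorem 1, a linear form that vanishes on the first set vanishes on the second. □

## 4 The Counts of a Rational Stochastic Tree Language

We now describe all the sets $\psi(\operatorname{supp}(P))$. They need not be semilinear.

*Example 2.* Let $\mathcal F=\{a,g(\cdot),f(\cdot,\cdot)\}$, and let $\psi(t)=(i,j)$ give the numbers of occurrences of $f$ and $g$ in $t$. The series $t\mapsto(j-2^i)^2$ is rational. The set of counts of any of its normalizations is $\mathbb N^2\setminus\{(i,2^i):i\in\mathbb N\}$.

**Definition 2.** *A* punctured linear set *of order $q$ is a set*
$$\{b+m_1v_1+\dots+m_ev_e\ :\ m\in\mathbb N^e,\ \alpha M_1^{m_1}\cdots M_e^{m_e}\beta\ne0\}.\tag{3}$$
*Here $b,v_1,\dots,v_e\in\mathbb N^d$, the $v_i$ are linearly independent, the $M_i$ are real $q\times q$ matrices, $\alpha$ is a row vector and $\beta$ is a column vector.*

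**Lemma 6.** *With the notation of Theorem 1, $\psi(\operatorname{supp}(r))$ is a union of at most $n^d(B+1)^{2d}$ punctured linear sets of order at most $n^d$, in which the entries of $b$ and of the $v_i$ are at most $B$.*

*Proof.* By Theorem 1, $\psi(\operatorname{supp}(r))$ is the union of the sets $\{\psi(\sigma(m)):r(\sigma(m))\ne0\}$, where $\sigma$ ranges over the independent schemes of size at most $B$ with loops in $\mathcal U$. Group these schemes according to $b=\psi(\sigma(0))$ and to their list of loops $u_1,\dots,u_e$. By (2), there are at most $(B+1)^{2d}$ groups.

Fix a group. The algebra $\mathcal A=\mathbb R[\mu(u_1)]\otimes\dots\otimes\mathbb R[\mu(u_e)]$ has dimension at most $n^d$. Each scheme of the group defines a linear form $\alpha_\sigma$ on $\mathcal A$ such that
$$r(\sigma(m))=\alpha_\sigma\big(\mu(u_1)^{m_1}\otimes\dots\otimes\mu(u_e)^{m_e}\big).$$
Its set of counts has the form (3), where $\beta$ is the unit of $\mathcal A$ and $M_i$ is multiplication by $\mu(u_i)$ in the $i$-th factor. The union over the group is unchanged if we keep only schemes whose forms are a basis of the span of all the $\alpha_\sigma$. At most $n^d$ schemes remain. □

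**Theorem 2.** *For a non-empty set $X\subseteq\mathbb N^d$, the following are equivalent.*

1. *$X=\psi(\operatorname{supp}(P))$ for some rational stochastic tree language $P$ and some count $\psi$.*
2. *$X=\psi(\operatorname{supp}(r))$ for some rational tree series $r$ and some count $\psi$.*
3. *$X$ is a finite union of punctured linear sets.*
4. *$X$ is the set of Parikh vectors of the support of a rational stochastic string language over $d$ letters.*

*For fixed $p$ and $d$, a representation of dimension $n$ in 1 or 2 yields one of dimension $2^{O(n)}$ in 4. Dimension $2^n$ can be necessary, already for $p=2$ and $d=1$.*

*Proof.* Clearly 1 implies 2, and 2 implies 3 by Lemma 6. To see that 4 implies 1, view strings as trees and give the constant symbol the count $0$.

Assume 3. For a set of the form (3), choose words $w_0,w_1,\dots,w_e$ with Parikh vectors $b,v_1,\dots,v_e$. Consider the string series
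$$\sum_{m\in\mathbb N^e}(\alpha M_1^{m_1}\cdots M_e^{m_e}\beta)\;w_0w_1^{m_1}\cdots w_e^{m_e}.$$
It is computed by an automaton for $w_0w_1^*\cdots w_e^*$ that carries a row vector and multiplies it by $M_i$ after each copy of $w_i$. Its dimension is polynomial in the order and in the total length of the words. Since the $v_i$ are independent, different vectors $m$ give different words. The Parikh vectors of its support therefore form exactly the set (3).

Sum the pointwise squares of these series over the members of the union, and normalize. This proves 4. With the bounds of Lemma 6, the dimension is $B^{O(d)}$, which is $2^{O(n)}$ for fixed $p$ and $d$.

For the lower bound, consider the rules $q_1\to a$ and $q_{i+1}\to f(q_i,q_i)$ for $i<n$, all of weight $1$. From $q_n$ they generate one tree, of size $2^n-1$. A one-letter series supported on a single word of that length has a Hankel matrix of rank $2^n$, so it needs dimension $2^n$. □

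For sizes, only one loop is needed, and we obtain a more precise statement.

**Theorem 3.**

1. *The set of sizes of the trees in the support of a rational tree series is eventually periodic. The same holds for their numbers of leaves.*
2. *Let $P$ and $P'$ be rational stochastic tree languages over $\mathcal F$. The set of integers $N$ for which the laws $P(\cdot\mid|t|=N)$ and $P'(\cdot\mid|t|=N)$ are defined and equal is eventually periodic.*
3. *For each $n$, computing the set of sizes from a representation over $\mathbb Q$ of dimension at most $n$ is Turing equivalent to the Skolem problem of order $n$. In particular, this set is computable when $n\le4$.*

*Proof.* Apply Theorem 1 with $d=1$. A scheme without loops has one instance. A scheme with one loop has instances $c[u^m[t_0]]$, whose counts form an arithmetic progression. Their values
$$\lambda\big(\mu(c)\mu(u)^m\mu(t_0)\big)\tag{4}$$
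form a linear recurrence sequence of order at most $n$. There are finitely many schemes to consider, so the Skolem–Mahler–Lech theorem gives 1.

For 2, apply Corollary 1 to the direct sum of representations of $P$ and $P'$. The restrictions of $P$ and $P'$ to trees of size $N$ are linearly independent if and only if
$$P(t)P'(t')-P(t')P'(t)\ne0\quad\text{for some }t,t'\in T_N.$$
Fix a scheme for $t$ and a scheme for $t'$. The sizes that both produce form a finite set or an arithmetic progression. Along such a progression, this determinant is a linear recurrence sequence. Hence the set of $N$ at which the restrictions are independent is eventually periodic. The conditional laws are defined and equal exactly when both restrictions are non-zero and they are dependent. We conclude by 1.

For 3, enumerate the schemes of size at most $B$ with at most one loop. An oracle for the Skolem problem of order $n$ computes the zero sets of the sequences (4), and hence the set of sizes. Conversely, a recurrence sequence $(s_m)$ of order at most $n$ defines a series $g^m(a)\mapsto s_m$ of dimension at most $n$. The sequence has no zero if and only if every positive size occurs. □

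## 5 Deciding Whether a Counting Event Has Positive Probability

In this section, the input consists of a multiplicity automaton over $\mathbb Q$ computing a series $r$, and of an existential Presburger formula $\Phi$ with one free variable for each symbol. The automaton is given by its lists of states and rules, with weights in binary. The formula is built from linear inequalities with binary integer coefficients, using $\wedge$, $\vee$ and $\exists$ over $\mathbb N$.

A *witness* is a tree $t\in\operatorname{supp}(r)$ such that $\Psi(t)$ satisfies $\Phi$. We take $\psi=\Psi$ and discard the symbols that occur in no rule. Then $n$, $p$, $d$, $k$ and $\log H$ are polynomial in the length $S$ of the input. We first bound the size of a witness, and then compress it.

We use the following bound of Pottier [22]. Let $Gz=g$ be a system of $j$ equations with integer coefficients, and let $C$ be the sum of the absolute values of the entries of $G$ and $g$. Every solution over $\mathbb N$ is the sum of one solution of $Gz=g$ and finitely many non-zero solutions of $Gz=0$, all over $\mathbb N$ and with entries at most $(1+C)^j$.

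**Lemma 7.** *If there is a witness, there is one of size $2^{S^{O(1)}}$.*

*Proof.* By Proposition 1, some witness is an instance of a scheme $\sigma$ of size at most $3H^3$ with $h\le2nk$ loops. Fix a corresponding satisfying assignment of $\Phi$, keep the inequalities that it makes true, and add slack variables. Substitute $\Psi(\sigma(m))$ for the free variables.

We obtain a system $Gz=g$ of polynomial bit size in unknowns $z=(m,y)\in\mathbb N^q$. For every solution, $\Psi(\sigma(m))$ satisfies $\Phi$. For some solution, $r(\sigma(m))\ne0$. Among the latter solutions, choose $z$ with the least sum of entries. Decompose it as above into vectors with entries at most $D=2^{S^{O(1)}}$.

Suppose that a homogeneous solution $a$ occurs at least $n+n^h$ times in the decomposition. Apply Lemma 5 with $s=h$ to the first $h$ coordinates of $a$. For some $j\in\{1,\dots,n^h\}$, the vector $z-ja$ is a non-negative solution whose instance is still in the support. This contradicts the choice of $z$.

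There are at most $(D+1)^q$ possible vectors $a$. The entries of $z$ are therefore at most $D+D(D+1)^q(n+n^h)=2^{S^{O(1)}}$. □

An *expression* is a term built from the constant $\$$ and the operations
$$(c,x_1,\dots,x_j)\mapsto c[f(x_1,\dots,x_j)],\qquad f\in\mathcal F\text{ of arity }j.\tag{5}$$
Here $c$ is a context, and the $x_i$ are trees, except that one of them may be a context. The *sort* of an expression says whether its value is a tree or a context. We apply $\mu$, $r$ and $\Psi$ to expressions through their values. A *straight-line program* lists the distinct subexpressions, with one instruction for each.

**Lemma 8.** *Let $t\in\operatorname{supp}(r)$ have size $N$. There is $t'\in\operatorname{supp}(r)$ with $\Psi(t')=\Psi(t)$ that has a straight-line program with $O(n^2d\log^2(N+1))$ instructions.*

*Proof.* We first balance $t$ in the usual way [23]. Cut a tree of size $M$ at a lowest node whose subtree has size greater than $M/2$. This writes it in the form (5), with all arguments of size at most $M/2$. For a context of size $M\geq1$, cut at the lowest such node on the path to $\$$. The two context arguments then have size at most $M/2$, and the other arguments are trees of size less than $M$. Two steps thus halve all sizes, and $t$ has an expression of depth at most $2\log_2N+2$.

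Let $j=\lfloor d\log_2(N+1)\rfloor+1$, and fix a total order on expressions. We process the depths from the greatest to the least. Suppose that at least $2n^2j$ distinct subexpressions of one sort occur at the current depth. Mark one occurrence of each of $2n^2j$ of them. Divide the marked occurrences, from left to right, into groups $X_1,\dots,X_j$ of $2n^2$ elements.

The marked occurrences are disjoint, so the total Parikh vector of a tuple lies in $\{0,\dots,N\}^d$. Lemma 2 therefore gives a tuple $x$. The value of $r$ is multilinear in the images of the expressions placed at the marked occurrences of $x_1,\dots,x_j$. We may thus replace these occurrences by a smaller tuple $y$, keeping the Parikh vector and staying in the support.

This replacement lexicographically decreases the left-to-right list of subexpressions at the current depth. The list keeps its length and acquires no new expression, so the process terminates. No new subexpression appears at any greater depth either. Hence the bound on the depth and the bounds already obtained at greater depths are preserved.

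At the end, each depth has fewer than $4n^2j$ distinct subexpressions. □

**Theorem 4.** *Deciding whether there is a witness is NP-complete. Moreover, for automata over $\mathbb Q$ that are promised to compute stochastic languages $P$ and $P'$:*

1. *deciding whether $P(\{t:\Psi(t)\text{ satisfies }\Phi\})>0$ is NP-complete;*
2. *deciding whether $P(t)=P'(t)$ for all $t$ such that $\Psi(t)$ satisfies $\Phi$ is coNP-complete.*

*The lower bounds hold for probabilistic automata over a fixed alphabet and the condition $|t|=N$.*

*Proof.* By Lemmas 7 and 8, if there is a witness, then some witness $t$ has a straight-line program of polynomial length. We guess this program, compute $\Psi(t)$, and check $\Phi$ in NP.

To certify that $r(t)\ne0$, we use modular evaluation, as in [24]. Multiply all the weights by a common denominator, which does not change the support. If $W$ bounds the absolute values of the resulting integers, then $|r(t)|\le(nW)^{|t|+1}$. A non-zero integer of this magnitude has at most $2^{S^{O(1)}}$ prime divisors. Some prime with polynomially many bits therefore does not divide it. We guess a modulus of that length and check that the residue of $r(t)$ is non-zero. This takes polynomial time, since each instruction computes a vector or a matrix by summing over the listed rules.

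This proves membership in NP, and hence the upper bound in 1. For 2, apply it to $P-P'$.

The lower bounds follow from the classical reduction from subset sum. Let $a_1,\dots,a_j$ be positive integers and let $b$ be the target. Take the rules
$$q_1\to a,\qquad q_{2s}\to g(q_{2s-1}),\qquad q_{2s+1}\to f(q_s,q_s)\qquad(s\geq1),$$
all of weight $1$. The state $q_s$ generates one tree of size $s$ and uses $O(\log(s+1))$ states. Let $z_i$ produce $g(q_1)$ or $g(q_{a_i+1})$, each with probability $1/2$. Join $z_1,\dots,z_j$ with $j-1$ symbols $f$. The size $3j-1+b$ has positive probability if and only if $b$ is a subset sum.

For 2, take two copies of this language and place different unary symbols above their roots. The supports are then disjoint. The copies agree on all trees of size $3j+b$ if and only if $b$ is not a subset sum. □

## 6 Discussion, Future Work and Conclusion

The upper bounds do not use the non-negativity of the series, and Section 3 is valid over any field. For a stochastic language, non-negativity ensures that an event has probability zero exactly when each of its trees does. For a signed series, different trees of the same size can also cancel one another. Theorem 3 says nothing about this second kind of cancellation, so it does not give a Skolem–Mahler–Lech theorem for all algebraic series.

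The algorithms need exact parameters, since an arbitrarily small perturbation can change a support. In inference, they therefore apply after exact identification, such as that of [1, Theorem 3] for targets with values in $\mathbb Q$. By contrast, the sets $T_v$ of Corollary 1 can be constructed before any parameter is known.

Two questions remain. The cost of passing from trees to strings is $2^{\Theta(n)}$ for fixed $p$ and $d$, but we have not optimized its dependence on $d$. Also, our transformations do not preserve the height, and we do not know which sets of pairs (size, height) can occur.

To conclude, negative weights enlarge the family of sets of counts beyond the semilinear sets, but branching enlarges it no further. Every possible vector of $d$ counts is reached with at most $d$ loops, the possible sizes are eventually periodic, and counting events can be tested in NP.

## References

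1. Denis, F., Habrard, A.: Learning rational stochastic tree languages. In: Proceedings of ALT 2007, Springer (2007). Preprint hal-00192401v1
2. Berstel, J., Reutenauer, C.: Recognizable formal power series on trees. Theoretical Computer Science **18** (1982) 115–148
3. Parikh, R.: On context-free languages. Journal of the ACM **13** (1966) 570–581
4. Kopczyński, E., To, A.W.: Parikh images of grammars: complexity and applications. In: Proceedings of LICS 2010
5. Esparza, J., Ganty, P., Kiefer, S., Luttenberger, M.: Parikh's theorem: a simple and direct automaton construction. Information Processing Letters **111** (2011) 614–619
6. Verma, K.N., Seidl, H., Schwentick, T.: On the complexity of equational Horn clauses. In: Proceedings of CADE 2005
7. Ganty, P., Gutiérrez, E.: The Parikh property for weighted context-free grammars. In: Proceedings of FSTTCS 2018
8. Bézivin, J.-P.: Une généralisation du théorème de Skolem–Mahler–Lech. Quarterly Journal of Mathematics **40** (1989)
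9. Bell, J.P., Burris, S.N., Yeats, K.: On the set of zero coefficients of a function satisfying a linear differential equation. Mathematical Proceedings of the Cambridge Philosophical Society **153** (2012)
10. Restivo, A., Reutenauer, C.: Some applications of a theorem of Shirshov to language theory. Information and Control **57** (1983) 205–213
11. Restivo, A., Reutenauer, C.: On cancellation properties of languages which are supports of rational power series. Journal of Computer and System Sciences **29** (1984) 153–159
12. Bostan, A., Carayol, A., Koechlin, F., Nicaud, C.: Weakly-unambiguous Parikh automata and their link to holonomic series. In: Proceedings of ICALP 2020
13. Marušić, I., Worrell, J.: Complexity of equivalence and learning for multiplicity tree automata. Journal of Machine Learning Research **16** (2015). arXiv:1405.0514
14. Zubrilin, K.A.: Algebras satisfying Capelli identities. Sbornik: Mathematics **186** (1995)
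15. Belov, A.Ya., Borisenko, V.V., Latyshev, V.N.: Monomial algebras. Journal of Mathematical Sciences **87** (1997) 3463–3575
16. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Operations Research Letters **34** (2006) 564–568
17. Lech, C.: A note on recurring series. Arkiv för Matematik **2** (1953) 417–421
18. Mignotte, M., Shorey, T.N., Tijdeman, R.: The distance between terms of an algebraic recurrence sequence. Journal für die reine und angewandte Mathematik **349** (1984) 63–76
19. Vereshchagin, N.K.: Occurrence of zero in a linear recursive sequence. Mathematical Notes **38** (1985)
20. Berstel, J., Mignotte, M.: Deux propriétés décidables des suites récurrentes linéaires. Bulletin de la Société Mathématique de France **104** (1976) 175–184
21. Morse, M., Hedlund, G.A.: Symbolic dynamics. American Journal of Mathematics **60** (1938) 815–866
22. Pottier, L.: Minimal solutions of linear diophantine systems: bounds and algorithms. In: Proceedings of RTA 1991
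23. Brent, R.P.: The parallel evaluation of general arithmetic expressions. Journal of the ACM **21** (1974) 201–206
24. Schönhage, A.: On the power of random access machines. In: Proceedings of ICALP 1979
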